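# Privacy: A Strict Hierarchy in δ for Low-Sensitivity Queries on Large Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*— Relaxed versions of differential privacy tolerate a breach with a small probability δ. In the standard examples, once δ is below the inverse of the number n of rows, lowering it further costs only logarithmic factors. We show that no such principle holds in general for queries that must be answered accurately on every table. Fix constants ε ≤ 1, ε′ and η > 0. For all large n and every δ between $e^{-cn}$ and $1/n$, where c > 0 is a constant, we construct queries of sensitivity one that can be answered with error O(1/ε) under (ε, δ)-differential privacy, but that require error Ω(n) under $(\epsilon',\delta^{1+\eta})$-differential privacy. The queries are nonlinear, and the records have length polynomial in 1/δ.**

**Over large finite domains we also show that the optimal error at $\delta=n^{-a}$, $a>1$, can follow any nondecreasing curve of exponents in [0, 1] at its points of continuity. Finally, for constant ε ≤ 1 and non-integer $a>1$, we show that every $(\epsilon,n^{-a})$-private algorithm can be imitated by one with negligible δ if and only if the new ε grows faster than ln n.**

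## I. Introduction

When Machanavajjhala, Kifer, Abowd, Gehrke and Vilhuber [1] set out to publish commuting patterns, they found that pure differential privacy [2] left almost no signal in their synthetic data. The cause was a set of extremely improbable outputs. They considered two ways of disregarding such outputs: *indistinguishability*, where the failure parameter δ is negligible in the size of the data, and their own *probabilistic differential privacy*, where δ is a number chosen by the publisher. They adopted the second, and they named large domains as the remaining obstacle.

Their choice raises a basic question. How much accuracy can depend on the value of δ?

The standard examples suggest that very little does, provided δ is well below $1/n$. The optimal error for counting queries depends on δ through a factor of $\sqrt{\ln(1/\delta)}$ [5]. For statistical tasks with finitely many outputs, where the rows are independent samples, δ can be made as small as desired with polynomially more rows [6]. One might therefore expect that δ can always be lowered by paying a logarithmic factor in ε or in the error.

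A census, however, has one table and cannot ask for more rows. We show that in this setting the expectation is false, already for queries of sensitivity one. All our constructions use nonlinear queries over a large finite domain.

- **A maximal gap at every scale** (Theorem 6.1). For any constants $\epsilon\le1$, $\epsilon'$, $\eta>0$, large $n$, and any $e^{-cn}\le\delta\le1/n$, some workload has error $O(1/\epsilon)$ at $(\epsilon,\delta)$ and error $\Omega(n)$ at $(\epsilon',\delta^{1+\eta})$. The first is the error of a single noisy count. The second is, up to a constant, the error of ignoring the data.
- **The two relaxations of [1] are far apart** (Theorem 6.2). For constant privacy budgets, the same gap separates probabilistic differential privacy with any inverse polynomial δ from indistinguishability.
- **Every curve occurs** (Theorem 6.3). For every nondecreasing $\gamma:(1,\infty)\to[0,1]$, some workloads have optimal error $n^{\gamma(a)+o(1)}$ at $\delta=n^{-a}$. This holds at each continuity point $a$, for all ε between $e^{-\sqrt{\ln n}}$ and $\sqrt{\ln n}$.
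- **The rate of exchange between ε and δ** (Theorem 7.2). For constant $\epsilon\le 1$ and $\delta=n^{-a}$ with $a>1$ not an integer, raising the budget to $\epsilon'$ lowers δ, in the worst case, by the factor $e^{-\lfloor a\rfloor\epsilon'}$, up to factors polynomial in $n$.

Section II fixes the definitions. Section III examines two simple workloads, explains why they fall short, and repairs them. Sections IV and V give an algorithm and a lower bound for the repaired workload. Sections VI and VII derive the results above. Earlier work is discussed in Section VIII, and Section IX concludes.

## II. Starting Point: Privacy and Accuracy

A table has $n$ rows, each holding a record from a finite domain. Two tables are *neighbors* if they differ in one row.

*Definition 1 (Differential privacy [2], [3]):* An algorithm $\mathcal A$ is $(\epsilon,\delta)$-*private* if, for all neighbors $X,X'$ and all events $E$,

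$$P(\mathcal A(X)\in E)\le e^{\epsilon}P(\mathcal A(X')\in E)+\delta .$$

Indistinguishability in [1] is the case of negligible δ, that is, $\delta=n^{-\omega(1)}$.

We use four standard facts [4].

- Post-processing preserves privacy.
- The parameters of independent releases add.
- If a quantity changes by at most one between neighbors, then adding Laplace noise $\mathrm{Lap}(1/\epsilon)$ makes it $(\epsilon,0)$-private.
- If $\mathcal A$ is $(\epsilon,\delta)$-private and $X,Y$ differ in at most $h$ rows, then

$$P(\mathcal A(X)\in E)\le e^{h\epsilon}P(\mathcal A(Y)\in E)+h\,e^{(h-1)\epsilon}\delta. \tag{1}$$

*Definition 2 (Probabilistic differential privacy [1]):* An output belongs to the *disclosure set* of a table $D$ if there are neighbors $X_1,X_2$, each within one row of $D$, under which its likelihoods differ by a factor greater than $e^\epsilon$. An algorithm is $(\epsilon,\delta)$-*pdp* if, on every $D$, its output lies in the disclosure set of $D$ with probability at most δ.

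*Definition 3 (Workload and error):* A *workload* $Q$ is a finite list of real functions of the table, each of which changes by at most one between neighbors. The *error* of a list of answers is its largest absolute deviation from the true answers. We write $\mathrm{Err}(Q;\epsilon,\delta)$ for the infimum of those α for which some $(\epsilon,\delta)$-private algorithm has error at most α, with probability at least $0.9$, on every table.

Answering according to one fixed table shows that $\mathrm{Err}\le n$ always.

## III. Starting Point: A Workload

### A. Two first attempts

Suppose each person holds a long vector, which we call a label. All labels are nearly equal, and the queries ask for their approximate common value. Publishing the label of a random person is accurate and $(0,1/n)$-private. When δ is much smaller than $1/n$, tracing attacks [7] rule out accuracy. This gives a jump in the error, but only at $\delta\approx1/n$, a level that is already considered unacceptable.

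To move the jump, we could divide the people into disjoint teams of size $w$ and give each team a shared label. We would then choose a team and publish its label if a noisy count shows that its members agree, as in thresholded histograms [8]. The jump now lies at about $e^{-\Theta(\epsilon w)}/n$. Its position depends on ε, so multiplying ε by a constant moves it by a power of δ. This is the familiar trade between the two parameters.

The repair is to let the teams overlap. There can then be far more teams than people. A person who alters many shared labels is contradicted by many others and can be ignored. A small set of people can alter, without contradiction, only the labels of teams that lie entirely inside the set. Such teams are a tiny fraction of all teams, whatever the value of ε.

### B. Overlapping teams

The construction takes positive integers $w,r,g,R,d$ that satisfy

$$\max(w,12r)\le g\le n,\qquad R\le rs,\qquad\text{where } s=\lfloor n/g\rfloor. \tag{2}$$

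The first $sg$ rows are divided into $s$ *blocks* of $g$ rows. The remaining rows are ignored throughout. A *team* is any set of $w$ rows in the same block, so the number of teams is

$$m=s\binom gw .$$

Let $L=13R$. A *label* is an element of $\mathbb Z_L^d$. Two labels are *close* if, in every coordinate, their cyclic distance is at most one. A record is a list of $\binom{g-1}{w-1}$ labels, one for each team that contains its row. No agreement between rows is assumed.

*Definition 4 (Conflict):* Two distinct rows *conflict* if either of the following holds:

- they hold different labels for a team that contains both;
- among all the labels held in these two rows, some two are not close.

Choose a maximum matching of the conflict graph of $X$ by a fixed polynomial-time rule. Let $\mu(X)$ be its size, and let $B(X)$ be the set of its $2\mu(X)$ rows. Define $\mu_G(X)$ and $B_G(X)$ in the same way from the conflicts inside a block $G$. We use two properties repeatedly.

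1. No two rows outside $B(X)$ conflict, and no two rows of $G\setminus B_G(X)$ conflict.
2. Changing one row changes $\mu$ and $\mu_G$ by at most one, because it affects only the edges at that row.

Put $A(X)=\max(R-\mu(X),0)$. If $A(X)>0$, then $|B(X)|<2R$, while $sg\ge12R$. At least two rows therefore lie outside $B(X)$, and all labels held outside $B(X)$ are pairwise close. In this case let $z(X)$ be the first label of the first row outside $B(X)$. If $A(X)=0$, let $z(X)=0$.

*Definition 5 (Team workload):* Let $\zeta=\exp(2\pi\sqrt{-1}/L)$. The *team workload* consists of the real and imaginary parts of

$$q_t(X)=\tfrac12A(X)\,\zeta^{z(X)_t},\qquad t=1,\dots,d.$$

Queries that fade with the distance from a set of well-formed tables were used earlier by De [9].

*Lemma 3.1:* Each $q_t$ changes by at most one between neighbors.

*Proof:* Let $X,X'$ differ in row $i$. If one of $A(X),A(X')$ is zero, then the other is at most one, and the claim follows.

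Otherwise some row lies outside $B(X)\cup B(X')\cup\{i\}$. Its labels are close to both $z(X)$ and $z(X')$. These two labels therefore have cyclic distance at most two in each coordinate, and

$$|q_t(X)-q_t(X')|\le\tfrac12\left(1+4\pi R/L\right)<1. \qquad\blacksquare$$

## IV. An Accept/Reject Algorithm

Algorithm 1 answers all the queries from one noisy number and one label. It selects a block and accepts it only if the block appears to have few conflicts. This step follows the propose-test-release method of Dwork and Lei [10].

**Algorithm 1** Publish_One_Label

1. Let $\tilde A=A(X)+\mathrm{Lap}(2/\epsilon)$, and let $\tilde z=0$.
2. Choose a block $G$ uniformly. *Accept* it if $\mu_G(X)+\mathrm{Lap}(2/\epsilon)\le2r$.
3. If $G$ is accepted, choose a team $T\subseteq G$ uniformly. If $T\not\subseteq B_G(X)$, let $\tilde z$ be the label for $T$ held by its members outside $B_G(X)$.
4. Return $\frac12\tilde A\,\zeta^{\tilde z_t}$ for $t=1,\dots,d$.

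The label in Step 3 is well defined by Property 1. The running time is polynomial in $n$, $m$ and $d$.

*Theorem 4.1:* Algorithm 1 is $(\epsilon,\delta_0)$-private, where

$$\delta_0=\frac1s\max\left\{e^{-\epsilon r/2},\ \left(\frac{12r}{g}\right)^{w}\right\}. \tag{3}$$

For every table and every $\alpha>0$, its error exceeds $\alpha+\frac14$ with probability at most

$$e^{-\epsilon\alpha}+\frac{2R}{rs}+e^{-\epsilon r/2}+\frac{3r}{g}. \tag{4}$$

*Proof:* We begin with privacy. The number $\tilde A$ is $(\epsilon/2,0)$-private, so it suffices to show that $\tilde z$ is $(\epsilon/2,\delta_0)$-private.

Let $X,X'$ differ in row $i$, and condition on $G$. If $i\notin G$, the two laws of $\tilde z$ are equal.

Suppose that $i\in G$. Let $p,p'$ be the two probabilities of acceptance, and let $\nu,\nu'$ be the two laws of $\tilde z$ given acceptance. Property 2 gives $p\le e^{\epsilon/2}p'$ and $1-p\le e^{\epsilon/2}(1-p')$. Writing TV for total variation distance, we obtain for every event $E$

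$$P_X(\tilde z\in E\mid G)\le e^{\epsilon/2}P_{X'}(\tilde z\in E\mid G)+p\cdot\mathrm{TV}(\nu,\nu').$$

If $\mu_G(X)\ge3r$, then $p\le e^{-\epsilon r/2}$.

If $\mu_G(X)<3r$, then the set $U=B_G(X)\cup B_G(X')\cup\{i\}$ has at most $12r$ rows. Use the same team $T$ in both runs. Whenever $T$ has a member outside $U$, both runs return that member's label for $T$. Hence

$$\mathrm{TV}(\nu,\nu')\le P(T\subseteq U)\le(12r/g)^w.$$

Since $i\in G$ with probability at most $1/s$, averaging over $G$ proves (3).

We turn to accuracy. Except with probability $e^{-\epsilon\alpha}$, we have $\frac12|\tilde A-A(X)|\le\alpha$. If $A(X)=0$, this already bounds the error.

Suppose that $A(X)>0$, so that $|B(X)|<2R$. Except with probability $2R/(rs)$, the chosen block contains at most $r$ rows of $B(X)$. These rows meet every conflict in the block, so $\mu_G(X)\le r$. Such a block is rejected with probability at most $e^{-\epsilon r/2}$.

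The set $B(X)\cup B_G(X)$ has at most $3r$ rows in such a block. So, except with probability $3r/g$, the team $T$ has a member outside this set. In that case $\tilde z$ is close to $z(X)$, and each answer is within $\alpha+\pi R/L<\alpha+\frac14$ of the truth. $\blacksquare$

The second term in (3) does not contain ε. Once $r$ is large enough to control the first term, δ is governed by the combinatorics of the teams alone.

## V. Bounding What Any Algorithm Can Do

We now show that accurate answers must betray the label of some team. Each label occupies only $w$ rows and there are only $m$ teams, so this limits how small δ can be.

The argument is a fingerprinting attack. It uses the arcsine parametrization of Tardos [11], wrapped around a circle, and the integration by parts of [12].

*Theorem 5.1:* Let $\epsilon'>0$ and

$$d\ge15\,n\,e^{w\epsilon'}L^2m^3. \tag{5}$$

For every $(\epsilon',\delta')$-private algorithm, there is a table on which it answers the team workload with error at most $R/8$ with probability at most

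$$\frac1n+m\,w\,e^{(w-1)\epsilon'}\delta'. \tag{6}$$

*Proof:* We bound the probability of success on a random table.

*The table.* For θ in the circle $\mathbb R/L\mathbb Z$ and $z\in\mathbb Z_L$, let $z-\theta$ denote the signed cyclic difference. Put

$$p_\theta(z)=\begin{cases}\cos^2\!\big(\pi(z-\theta)/2\big),&|z-\theta|<1,\\0,&\text{otherwise.}\end{cases}$$

This is a probability distribution on the integers adjacent to θ, and it is continuously differentiable in θ. On its support, define

$$u(z,\theta)=\partial_\theta\ln p_\theta(z)=\pi\tan\!\big(\pi(z-\theta)/2\big).$$

For non-integer θ, summing over the two values of $z$ gives

$$\sum_zp_\theta(z)u(z,\theta)=0,\qquad\sum_zp_\theta(z)u(z,\theta)^2=\pi^2. \tag{7}$$

Draw $\theta_1,\dots,\theta_d$ independently and uniformly from the circle. Given these, draw $z_{T,t}\sim p_{\theta_t}$ independently for all teams $T$ and coordinates $t$. Let $X$ be the table in which every member of $T$ holds the label $z_T$ for $T$.

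This table has no conflicts. Hence $A(X)=R$, and $|z(X)_t-\theta_t|<1$ for every $t$.

Let $\phi_t$ be the argument of the algorithm's complex answer to $q_t$, with $\arg0=0$. Let $\Delta_t=\phi_t-2\pi\theta_t/L$. If the error is at most $R/8$, then each answer is within $\sqrt2R/8$ of $q_t(X)$, which has modulus $R/2$. Consequently, modulo $2\pi$,

$$|\Delta_t|\le\arcsin(\sqrt2/4)+2\pi/13<\pi/3.$$

Success therefore implies $\cos\Delta_t\ge\frac12$ for all $t$.

*Accurate answers point to some team.* Define

$$Z_T=\sum_t u(z_{T,t},\theta_t)\sin\Delta_t,\qquad W_t=\sum_Tu(z_{T,t},\theta_t)\sin\Delta_t-\frac{2\pi}{L}\cos\Delta_t.$$

Condition on all labels and on the algorithm's output. The $\theta_t$ are then independent, and $\theta_t$ has density proportional to $\ell_t(\theta)=\prod_Tp_\theta(z_{T,t})$. Where $\ell_t>0$,

$$\ell_tW_t=\partial_{\theta_t}\big(\ell_t\sin\Delta_t\big).$$

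Where $\ell_t=0$, this derivative vanishes, because $\ell_t$ is nonnegative and continuously differentiable. A derivative integrates to zero around the circle. Thus the $W_t$ are conditionally independent and have conditional mean zero.

By (7), $\mathbb E W_t^2\le(\pi\sqrt m+1)^2\le18m$. Chebyshev's inequality gives

$$P\Big(\Big|\sum_tW_t\Big|\ge\frac{2d}{L}\Big)\le\frac{5mL^2}{d}. \tag{8}$$

On success we have $\sum_TZ_T\ge\sum_tW_t+\pi d/L$. So success implies either the event in (8), or that $Z_T\ge d/(Lm)$ for some team $T$.

*Private answers rarely point to a given team.* Fix $T$. Form $X'$ from $X$ by replacing $z_T$, in its $w$ rows, with an independent draw from the same distribution given θ. Define $Z_T'$ like $Z_T$, using the original $z_T$ but the answers obtained on $X'$.

Given θ and those answers, the terms of $Z_T'$ are independent. By (7), each has mean zero and variance at most $\pi^2$. Therefore

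$$P\big(Z_T'\ge d/(Lm)\big)\le10L^2m^2/d.$$

Apply (1) conditionally on θ, $X$ and $X'$, and then average. This yields

$$P\big(Z_T\ge d/(Lm)\big)\le10e^{w\epsilon'}L^2m^2/d+w\,e^{(w-1)\epsilon'}\delta'.$$

Sum this bound over the $m$ teams and add (8). By (5), the probability of success on the random table is at most (6). The same is then true for some fixed table. $\blacksquare$

From here on, $d$ is the least integer that satisfies (5) for the relevant $\epsilon'$.

## VI. The Hierarchy

### A. A maximal gap at every scale

Theorem 4.1 gives accuracy at roughly $\delta=(12r/g)^w/s$. Theorem 5.1 forbids it at roughly $\delta=e^{-w\epsilon'}/m$. When $g/r$ is large, the logarithms of these two quantities nearly coincide.

*Theorem 6.1:* Let $0<\epsilon\le1$, $\epsilon'>0$ and $\eta>0$. There is a constant $c>0$ such that, for all sufficiently large $n$ and all $\delta\in[e^{-cn},1/n]$, some workload has the following properties.

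1. An $(\epsilon,\delta)$-private algorithm has error at most $4/\epsilon$, with probability at least $0.9$, on every table.
2. Every $(\epsilon',\delta^{1+\eta})$-private algorithm has error greater than $cn$ on some table, with probability at least $1-1/n-\delta^{\eta/2}$.

The number of queries, the length of a record, and the running time in part 1 are polynomial in $1/\delta$.

*Proof:* Choose a constant $\lambda\ge3$ so large that

$$\frac2\lambda\left(1+\epsilon'+\ln\frac{54\lambda}{\epsilon}\right)\le\frac\eta4. \tag{9}$$

Let $C=\lceil12e^\lambda\rceil$, $c=\epsilon/(2000C)$ and $\Lambda=\ln(1/\delta)$. Use the team workload with

$$r=\left\lceil\frac{2\Lambda}{\epsilon}\right\rceil,\qquad g=Cr,\qquad w=\left\lceil\frac{\ln(1/(s\delta))}{\lambda}\right\rceil,\qquad R=\left\lfloor\frac{rs}{100}\right\rfloor.$$

Since $\ln n\le\Lambda\le cn$, for large $n$ we have

$$r\le3\Lambda/\epsilon,\qquad g\le n,\qquad 1\le w\le2\Lambda/\lambda\le r.$$

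Also $rs\ge n/(2C)$, so $R/8\ge cn$. In particular, (2) holds.

We have $e^{-\epsilon r/2}\le\delta$ and $(12r/g)^w\le e^{-\lambda w}\le s\delta$. So (3) gives $\delta_0\le\delta$. With $\alpha=3/\epsilon$, the bound (4) is at most

$$e^{-3}+0.02+1/n+e^{-3}/4<0.1.$$

This proves part 1.

For part 2, use $\binom gw\le(eg/w)^w$ and $g\le39e^\lambda\Lambda/\epsilon$ to obtain

$$\ln m\le\ln s+\lambda w+w\ln\frac{39e\Lambda}{\epsilon w}\le\Lambda+\lambda+\frac{2\Lambda}{\lambda}\ln\frac{54\lambda}{\epsilon}.$$

The last step uses that $x\ln(39e\Lambda/(\epsilon x))$ increases on $(0,2\Lambda/\lambda]$.

Moreover, $\ln(we^{w\epsilon'})\le2(1+\epsilon')\Lambda/\lambda$. For large $n$ we have $\lambda\le\eta\Lambda/4$, and so (9) gives

$$m\,w\,e^{w\epsilon'}\le\delta^{-1-\eta/2}. \tag{10}$$

Theorem 5.1 now proves part 2. The size bounds follow from (5), (10) and $R\le n\le1/\delta$. $\blacksquare$

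For example, take $\epsilon=0.01$, $\epsilon'=100$, $\delta=n^{-2}$ and $\eta=0.005$. A polynomial-time algorithm answers the workload with constant error. If the publisher instead requires $\delta=n^{-2.01}$, then the error of every algorithm grows linearly with $n$, even with a budget ten thousand times larger. This statement is asymptotic, and the constant $c$ is very small.

### B. Probabilistic differential privacy and indistinguishability

Definition 2 asks for more than Theorem 4.1 provides, because it considers all nearby tables at once. A majority vote supplies what is missing.

*Theorem 6.2:* Fix $a\ge1$, $0<\epsilon\le1$ and $\epsilon'>0$. There are workloads with polynomially many queries, on records of polynomial length, that have the following properties.

1. For large $n$, the queries can be answered from an $(\epsilon,n^{-a})$-pdp release with error at most $4/\epsilon$, with probability at least $0.9$, on every table.
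2. For every negligible function $\delta'$, we have $\mathrm{Err}(Q;\epsilon',\delta'(n))\ge n/10^5$ for large $n$.

*Proof:* Take

$$r=\lceil2a\ln n/\epsilon\rceil,\qquad g=96r,\qquad w=\lceil a\log_2n\rceil+4,\qquad R=\lfloor rs/100\rfloor.$$

Both $m\le n2^g$ and $e^{w\epsilon'}$ are polynomial in $n$, and $R/8\ge n/10^5$ for large $n$. The size bounds and part 2 follow from (5) and Theorem 5.1.

For part 1, change Step 3 of Algorithm 1. Let $\tilde z$ be the label for $T$ held by more than half of its members, or zero if there is none. Release $\tilde A$, $G$, the decision to accept or reject, and, upon acceptance, $T$ and $\tilde z$. The analyst carries out Step 4.

Consider any set of at most $6r$ rows in a block. A random team of that block has at least $w/2-1$ members in the set with probability at most

$$2^w(6r/g)^{w/2-1}=16\cdot2^{-w}\le n^{-a}. \tag{11}$$

Fix a table $D$. Call a release *bad* if $G$ is accepted and either $\mu_G(D)\ge3r$ or $|T\cap B_G(D)|\ge w/2-1$. Given $G$, a bad release has probability at most $n^{-a}$. When $\mu_G(D)\ge3r$, this follows from the Laplace tail. Otherwise it follows from (11).

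Now consider a release that is not bad. If $G$ was accepted, then $\tilde z$ remains the majority label of $T$ in every table within one row of $D$. On those tables, the likelihood of the release therefore varies only through the density of $\tilde A$ and the probability of the decision. Each of these changes by a factor of at most $e^{\epsilon/2}$ between neighbors. So the release is outside the disclosure set of $D$.

Accuracy is proved as in Theorem 4.1, with one change. If $|B(X)\cap G|\le r$, then by (11) most members of $T$ lie outside $B(X)$, except with probability $n^{-a}$. The majority label is then close to $z(X)$. The total probability of failure is at most $e^{-3}+0.02+2n^{-a}<0.1$. $\blacksquare$

### C. Every curve occurs

The optimal error cannot decrease when δ decreases, and it cannot exceed $n$. By superposing jumps, we show that nothing else constrains its polynomial rate of growth.

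*Theorem 6.3:* Let $\gamma:(1,\infty)\to[0,1]$ be nondecreasing. There are workloads $Q_n$ over finite domains such that, at every continuity point $a$ of γ,

$$\mathrm{Err}(Q_n;\epsilon,n^{-a})=n^{\gamma(a)+o(1)},$$

uniformly for $e^{-\sqrt{\ln n}}\le\epsilon\le\sqrt{\ln n}$.

*Proof:* Put

$$K=\lceil\ln\ln n\rceil,\qquad w=1+\lceil(\ln n)^{1/4}\rceil,\qquad r=\lceil e^{2\sqrt{\ln n}}\rceil.$$

For $i=1,\dots,K^2$, let $a_i=1+i/K$. Build a team workload with $\epsilon'=\sqrt{\ln n}$ in (5) and

$$g_i=\lceil n^{(a_i-1)/(w-1)}\rceil,\qquad s_i=\lfloor n/g_i\rfloor,\qquad R_i=\min\big(\lceil n^{\gamma(a_i)}\rceil,s_i\big).$$

A record has a separate field for each of these workloads, and $Q_n$ is their union.

For large $n$, and uniformly in $i$, we have $r^2\le g_i\le n^{o(1)}$. In particular, (2) holds. Each of $(12r)^w$, $(2w)^w$ and $e^{w\sqrt{\ln n}}$ is $n^{o(1)}$. It follows that

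$$s_ig_i^w=n^{a_i+o(1)},\qquad m_i=n^{a_i+o(1)},\qquad R_i=n^{\gamma(a_i)+o(1)}.$$

Fix $a>1$ and $0<\eta<(a-1)/2$.

For the upper bound, answer zero to every component with $a_i\le a+\eta$. This incurs error at most $n^{\gamma(a+\eta)}$. Run Algorithm 1 on each remaining component with budget $\epsilon/K^2$.

Since $\epsilon r\ge e^{\sqrt{\ln n}}$, the quantity $e^{-\epsilon r/(2K^2)}$ is negligible. By (3), the failure parameters sum to at most $n^{-a-\eta+o(1)}\le n^{-a}$.

Now apply (4) with $\alpha=r$. Each of these components has error at most $r+1=n^{o(1)}$, except with probability $O(1/r)$. A union bound over the $K^2$ components gives $\mathrm{Err}\le n^{\gamma(a+\eta)+o(1)}$.

For the lower bound, choose $a_i\in(a-2\eta,a-\eta)$, which is possible for large $n$. Hold all other fields of the table fixed. An $(\epsilon,n^{-a})$-private algorithm is also $(\sqrt{\ln n},n^{-a})$-private. For component $i$, the bound (6) is then at most $1/n+n^{-\eta+o(1)}$. Therefore

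$$\mathrm{Err}\ge R_i/8\ge n^{\gamma(a-2\eta)-o(1)}.$$

Letting η tend to zero completes the proof. $\blacksquare$

## VII. Trading ε for δ

Section VI shows that a constant increase in ε cannot improve the exponent of δ. We now determine how large an increase is needed. We first give a conversion that applies to every private algorithm, and we then compare it with the team workload.

### A. A general conversion

The conversion lets an output borrow likelihood from nearby tables, at a discount that grows with distance. Envelopes of this kind are used by Borgs et al. [13] and Fitzsimons [14].

On a large domain there are too many nearby tables to bound the borrowed mass by counting them. We therefore first trim each likelihood to the part that survives the erasure of any $j$ rows. Only the sets of erased rows then need to be counted.

*Theorem 7.1:* Let $\mathcal A$ be $(\epsilon,\delta)$-private, let $1\le j\le n$ be an integer, and suppose that

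$$\kappa:=\delta\sum_{h=1}^j\binom nh h\,e^{(h-1)\epsilon}\le\frac12.$$

For every $\epsilon'\ge2\epsilon+3\kappa$, there is an algorithm $\mathcal A'$ that is

$$\big(\epsilon',\ 4\kappa\,e^{-j(\epsilon'-2\epsilon-3\kappa)}\big)\text{-private}$$

and satisfies $\mathrm{TV}(\mathcal A(X),\mathcal A'(X))\le2\kappa$ for every table $X$.

*Proof:* There are finitely many tables, so the laws of $\mathcal A(X)$ have densities $f_X$ with respect to a common measure. All maxima and minima below are pointwise, and $[x]^+=\max(x,0)$.

Let $X^T$ be $X$ with the rows in a set $T$ overwritten by one fixed record. Define

$$\underline f_X=\min_{|T|\le j}e^{\epsilon|T|}f_{X^T},\qquad v_X=\sum_{1\le|T|\le j}\big[f_{X^T}-e^{\epsilon|T|}f_X\big]^+.$$

We have

$$0\le f_X-\underline f_X\le\sum_{1\le|T|\le j}\big[f_X-e^{\epsilon|T|}f_{X^T}\big]^+.$$

By (1), it follows that $\int\underline f_X\ge1-\kappa$. Likewise $\int v_X\le\kappa$.

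Suppose that $X$ and $Y$ differ exactly on a set $T$ of $h\le j$ rows. Then $X^T=Y^T$, and hence

$$\underline f_X\le e^{\epsilon h}f_{Y^T}\le e^{2\epsilon h}(f_Y+v_Y). \tag{12}$$

Let $\lambda=\epsilon'-3\kappa\ge2\epsilon$ and $\tau=e^{-j(\lambda-2\epsilon)}$. Writing $\mathrm{dist}$ for the number of differing rows, put

$$F_Y=\max\Big\{\tau f_Y,\ \max_{\mathrm{dist}(X,Y)\le j}e^{-\lambda\,\mathrm{dist}(X,Y)}\underline f_X\Big\}.$$

By (12), $\underline f_Y\le F_Y\le f_Y+v_Y$. So $N_Y=\int F_Y$ lies in $[1-\kappa,1+\kappa]$. Let $\mathcal A'(Y)$ have density $F_Y/N_Y$.

Both $f_Y$ and $F_Y/N_Y$ are at least $\underline f_Y/(1+\kappa)$. Their total variation distance is therefore at most $1-(1-\kappa)/(1+\kappa)\le2\kappa$.

Now let $Y,Y'$ be neighbors. If the maximum defining $F_Y$ is attained by a table at distance less than $j$, then that table also contributes to $F_{Y'}$. In this case $F_Y\le e^\lambda F_{Y'}$.

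Otherwise (12) gives $F_Y\le\tau(f_Y+v_Y)$, while $F_{Y'}\ge\tau f_{Y'}$. In both cases,

$$F_Y\le e^\lambda F_{Y'}+\tau\big(v_Y+[f_Y-e^\epsilon f_{Y'}]^+\big).$$

The last term has integral at most $\tau(\kappa+\delta)\le2\tau\kappa$. Finally, $N_Y\ge\frac12$ and $N_{Y'}/N_Y\le(1+\kappa)/(1-\kappa)\le e^{3\kappa}$. Integrating over an event and dividing by $N_Y$ proves the privacy claim. $\blacksquare$

We make no claim about the running time of $\mathcal A'$.

### B. The rate of exchange

*Definition 6:* Given $n$, ε and $a$, let $\delta^*(\epsilon')$ be the infimum of those $\delta'$ with the following property. For every $(\epsilon,n^{-a})$-private algorithm on $n$ rows, over any finite domain, some $(\epsilon',\delta')$-private algorithm is within total variation distance $\frac12$ of it on every table.

*Theorem 7.2:* Fix $0<\epsilon\le1$ and a non-integer $a>1$, and let $j=\lfloor a\rfloor$. There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$ and all $\epsilon'\ge\epsilon$,

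$$\frac{c_1\,n^{-a}e^{-j\epsilon'}}{(\ln n)^{j+1}}\ \le\ \delta^*(\epsilon')\ \le\ n^{-a}\min\big\{1,\ c_2\,n^je^{-j\epsilon'}\big\}.$$

In particular, $\delta^*(\epsilon')$ is negligible if and only if $\epsilon'/\ln n\to\infty$.

*Proof:* Leaving the algorithm unchanged gives $\delta^*(\epsilon')\le n^{-a}$. In Theorem 7.1 we have $\kappa=O(n^{j-a})=o(1)$. That theorem gives the other upper bound when $\epsilon'\ge2\epsilon+3\kappa$. For smaller $\epsilon'$, the minimum equals one once $n$ is large.

For the lower bound, use the team workload with

$$w=j+1,\qquad r=\left\lceil\frac{2a\ln n}{\epsilon}\right\rceil,\qquad g=\left\lceil\big(2(12r)^{j+1}n^{a-1}\big)^{1/j}\right\rceil,\qquad R=\left\lfloor\frac{rs}{100}\right\rfloor.$$

Since $0<(a-1)/j<1$, we have $r=o(g)$, $g=o(n)$ and $R\to\infty$. Moreover $e^{-\epsilon r/2}\le n^{-a}$, and

$$\frac1s\left(\frac{12r}{g}\right)^w\le\frac{2(12r)^{j+1}}{ng^j}\le n^{-a}.$$

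By Theorem 4.1, Algorithm 1 is $(\epsilon,n^{-a})$-private. For large $n$, its error is at most $4/\epsilon\le R/8$ with probability at least $0.9$.

Any algorithm within total variation distance $\frac12$ of it succeeds with probability at least $0.4$ on every table. If that algorithm is $(\epsilon',\delta')$-private, then Theorem 5.1 gives

$$m\,w\,e^{j\epsilon'}\delta'\ge0.4-1/n.$$

The claim follows because $m\le ng^j=O(n^a(\ln n)^{j+1})$. $\blacksquare$

For example, start from $\delta=n^{-2.5}$. The workload in the proof has teams of three people. Spending $\epsilon'$ can lower δ by a factor of at most $e^{2\epsilon'}$, apart from logarithms. A general conversion to $\delta=n^{-10}$ therefore requires $\epsilon'\ge(3.75-o(1))\ln n$, and $\epsilon'=4.75\ln n+O(1)$ suffices.

## VIII. Related Work

The distinction between $\delta=0$ and $\delta>0$ is well studied. Hardt and Talwar [15] proved geometric lower bounds for pure privacy. De [9] separated the two cases for queries of low sensitivity, and Beimel, Nissim and Stemmer [16] separated them for learning and sanitization. In these separations, the relaxed algorithm depends on δ only through powers of $\ln(1/\delta)$.

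The closest work on different positive values of δ is that of Steinke and Ullman [5], who showed that the factor $\sqrt{\ln(1/\delta)}$ is necessary for marginals. Lyu and Talwar [17] obtained that dependence for general counting queries on a bounded domain. Nikolov, Talwar and Zhang [18] gave nearly optimal algorithms for every linear workload in mean squared error. Thresholded histograms [8] have a critical value of δ, but it moves when ε is multiplied by a constant, as in Section III-A. We know of no earlier polynomial gap between two inverse polynomial values of δ below $1/n$ that survives an arbitrary constant increase in ε.

Several results remove or reduce δ in other settings.

- Bun et al. [6] amplify the privacy parameters of statistical tasks by passing through replicability.
- Afzali et al. [19] make every learnable class of distributions privately learnable, with sample size logarithmic in $1/\delta$.
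- Lin et al. [20] obtain pure privacy by randomized post-processing, when δ is small enough relative to the output space.
- Fitzsimons [14] obtains pure privacy at the square-root rate for linear queries.

The first two results use additional independent samples. The last two depend on the size of the output space or of the domain. None of them conflicts with our hierarchy.

Our proofs build on propose-test-release [10], fingerprinting [7], [11], [12], and likelihood envelopes [13], [14]. Kifer and Machanavajjhala [21] emphasized that differential privacy need not hide a fact that is reflected in several rows. The new ingredient here is the system of overlapping teams, which turns such facts into a threshold in δ whose exponent barely depends on ε.

## IX. Conclusions

For nonlinear queries of sensitivity one over large domains, the exponent of δ is a resource that a constant increase in ε cannot replace. An arbitrarily small fixed change in this exponent can turn constant error into linear error. In particular, the choice between an inverse polynomial δ and a negligible one can decide whether a useful release exists.

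Our workloads are designed to exhibit the gap, and we do not claim that it occurs for commuting data. Their records have length polynomial in $1/\delta$. Whether a similar hierarchy exists for records of $O(\log n)$ bits remains open. It also remains to close the gap of $n^{\lfloor a\rfloor}$, up to logarithms, between the two bounds in Theorem 7.2.
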